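# When In-Context Learning Emerges: An Exact Law for Softmax Attention with Overlapping Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that learns in context can label classes it never saw in training, and this ability tends to appear suddenly. Trajectory analyses built on orthogonal or symmetric prototypes describe how the training classes are fitted, but not when new classes become usable. We determine that moment for one-layer softmax attention on $K$ Gaussian prototypes of effective dimension $D$, with $N$ classes per prompt. The dimension may be as small as polylogarithmic in $K$. We first prove that, for arbitrary class frequencies, gradient descent from zero reduces to one scalar per class and one score shared by all classes, seen or unseen. Under a doubling condition on the frequencies, the loss on unseen classes then converges to a step function, and we give the location of the step with its leading constant. For Zipf frequencies with exponent $a$, it is of order $ND$ when $a\le1$ and $N(D/\log N)^a$ when $a>1$. Finally, for every $a>0$, we find a sharp threshold in the number of classes, $K/D=\frac23(1+\log3)\approx1.399$. Above it, generalization coincides with fitting. Below it, generalization is delayed by a power of $N$ that we compute exactly.

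## 1 Introduction

Controlled experiments on in-context learning (ICL) test a model on classes withheld from training. Performance on such classes rises abruptly after a plateau, requires many training classes, and depends on the skew of the class frequencies (Chan et al., 2022; Reddy, 2024). A tractable model for these effects is one softmax-attention layer acting on class prototypes. Huang et al. (2024) analyzed it for orthonormal prototypes. Anonymous (2026), the starting point of this paper, showed how a general Gram matrix enters the gradient and derived a plateau of order $K^2$ under symmetry.

The global guarantees of that work require linearly independent prototypes that are symmetric, nearly symmetric, or have correlations of order $p_{\min}/K$, where $p_{\min}$ is the smallest class frequency. They also concern only the training classes. Overlap between prototypes cannot be treated as a small perturbation if the goal is to explain transfer, because a new class orthogonal to all training classes is never learned. This raises two questions.

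**Q1:** At what time does attention start to work on unseen classes, given the geometry and the class frequencies?

**Q2:** How many training classes are needed for this to happen as soon as the training classes are fitted?

We answer them for random prototypes, without assuming linear independence or restricting the form of the trained matrix.

- *Training reduces to private scores and one shared score.* The reduction holds for every frequency distribution, at constant step size, over any polynomial time horizon, and for all but $D^{1/4}$ classes. The shared score alone determines the loss on unseen classes (Theorem 1).
- *Emergence is a jump at an explicit time.* A one-dimensional integral of the frequencies gives a time $T_*$ such that unseen classes are at chance at $(1-\delta)T_*$ and solved at $(1+\delta)T_*$ (Theorem 2). Zipf exponent one is critical (Corollary 1).
- *The number of classes has a sharp threshold.* For Zipf data with $K/D\to r$, we compute the exponent of the lag between fitting and generalization for every $r$. The lag becomes negligible at $r=\frac23(1+\log 3)$ (Theorem 3).

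## 2 Problem Setup

**Prompts and attention.** Class $k\in[K]$ has a prototype $v_k\in\mathbb R^d$ and a query frequency $p_k$, with $p_1\ge\dots\ge p_K$. A prompt has a query class $k\sim p$ and a context $I$, consisting of $k$ and $N-1$ other classes drawn uniformly without replacement. A fresh task $f$ labels the context, and the model predicts

$$\hat y=\sum_{j\in I}\pi_jf(v_j),\qquad \pi_j=\frac{\exp(v_j^\top Qv_k)}{\sum_{i\in I}\exp(v_i^\top Qv_k)}.$$

We set $\pi_j=0$ for $j\notin I$ and call $\alpha_k=\mathbb E_I\pi_k$ the *target attention* of class $k$. The case $N=K$ is the balanced profile of Anonymous (2026).

**Tasks and training.** The labels are exchangeable and independent of the prototypes and the prompt, with contrast $\sigma_f^2=\frac12\mathbb E(f(v_1)-f(v_2))^2$. Independent random labels are an example. Since the coordinates of $\pi-e_k$ sum to zero, the population loss is

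$$\mathcal L(Q)=\tfrac12\mathbb E(\hat y-f(v_k))^2=\frac{\sigma_f^2}{2}\sum_kp_k\,\mathbb E_I\|\pi-e_k\|_2^2 .$$

We run $Q_{t+1}=Q_t-\eta\nabla\mathcal L(Q_t)$ from $Q_0=0$ and write $\tau_t=\eta\sigma_f^2t$.

**Overlapping representations.** The prototypes are drawn once, independently, from $\mathcal N(0,\Sigma_v)$ with $\operatorname{tr}\Sigma_v=1$. Their *effective dimension* and anisotropy are

$$D=\frac1{\mathbb E\langle v_1,v_2\rangle^2}=\frac1{\operatorname{tr}\Sigma_v^2},\qquad \kappa=D\|\Sigma_v\|_{\rm op}\ge1 .$$

Isotropic prototypes have $D=d$ and $\kappa=1$. We write $V=(v_1,\dots,v_K)$, $G=V^\top V$ and $S=V^\top QV$.

**Unseen classes.** The loss $\mathcal L_{\rm new}(Q)$ is the same squared loss on prompts whose $N$ prototypes are fresh draws from $\mathcal N(0,\Sigma_v)$, one of which is the query. Its initial value is $\frac{\sigma_f^2}2(1-1/N)$.

**Assumption 1 (Scaling).** We let $K\to\infty$ with $2\le N\le K$, $0<\eta\sigma_f^2\le1$, and $(\kappa\log K)^{c_0}\le D\le K\log K$, where $c_0$ is a sufficiently large absolute constant.

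All parameters may depend on $K$. Logarithms are natural, and $L=\log N$.

## 3 Reduction to a Shared Score

Let $H=(h_{jk})$ be the gradient of the loss with respect to $S$. Differentiation gives

$$h_{kk}=-p_k\,\mathbb E_I\big[\pi_k\|\pi-e_k\|_2^2\big],\qquad h_{jk}=p_k\,\mathbb E_I\big[\pi_j(\pi_j+\pi_k-\|\pi\|_2^2)\big]\quad(j\ne k),\tag{1}$$

and $\nabla\mathcal L=VHV^\top$. These are the gradient and noncancellation identities of Anonymous (2026), averaged over contexts. Hence

$$Q_t=VB(t)V^\top,\qquad B(t)=-\eta\sum_{s<t}H(s).$$

We define the *private scores* and the *shared score* by

$$b_k(t)=B_{kk}(t),\qquad m(t)=\frac1D\sum_kb_k(t).$$

Here and in the proofs, (1) is written for $\sigma_f=1$, and in general it carries a factor $\sigma_f^2$. By (1), all these scores are nondecreasing.

**Theorem 1 (Mean-field reduction).** *Fix $A\ge1$ and let $\varepsilon=D^{-1/25}$. Under Assumption 1, with probability $1-o(1)$ over $V$, the following holds for all $p$, $N$ and $\eta$. There is a set $X$ of at most $D^{1/4}$ classes such that, whenever $\tau_t\le K^A$ and $k\notin X$,*

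$$S_{kk}=b_k+m+O(\varepsilon),\qquad S_{jk}=O(\varepsilon)\quad(j\neq k),\tag{2}$$

$$b_k(t+1)-b_k(t)=(1+O(\varepsilon))\,\eta\sigma_f^2\,p_k\,\psi(b_k+m),\qquad \psi(s)=\frac{N(N-1)e^s}{(e^s+N-1)^3}.\tag{3}$$

*At these times, $\sum_{k\in X}b_k\le\varepsilon D$ and*

$$\mathcal L_{\rm new}(Q_t)=\frac{\sigma_f^2}2\Big[\frac{N(N-1)}{(e^{m}+N-1)^2}+O(\varepsilon)\Big].\tag{4}$$

Appendix B contains the proof. Each class passes a fraction $1/D$ of its private score to the other classes. While their attention is diffuse, this multiplies their gradients by $e^m$, which in turn accelerates $m$. By (4), ICL emerges when $m$ crosses $\log N$.

The difficulty is that the private scores depend on $V$, and the dynamics amplify small differences between classes by powers of $N$. Our proof avoids stability estimates. It shows that *every* nondecreasing path of bounded scores, even one chosen with knowledge of $V$, produces atypical interference for only a few classes. A separate argument shows that these classes cannot disturb the others.

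## 4 The Emergence Time

We now solve (3) when the frequencies have no cliff among the first $6D$ classes.

**Assumption 2 (Doubling).** For a fixed $\Lambda\ge1$, $p_{2k}\ge p_k/\Lambda$ for all $1\le k\le3D$, where $p_j=0$ for $j>K$.

Uniform and Zipf frequencies satisfy this when $K\ge6D$. Define

$$\boxed{\;T_*=\frac1{\eta\sigma_f^2}\int_0^\infty\Big(N\prod_{k=1}^K\max\{1-p_ku,\;N^{-3/2}\}^{1/D}-1\Big)_+du\;}\tag{5}$$

We write the product as $e^{-M(u)}$, so that

$$M(u)=\frac1D\sum_k\beta(p_ku),\qquad\beta(x)=-\log\max\{1-x,N^{-3/2}\}.$$

**Theorem 2 (Emergence law).** *Let Assumptions 1 and 2 hold and $N\to\infty$. Fix $\theta>0$ and let $t=\lfloor\theta T_*\rfloor$. With probability $1-o(1)$, and with $X$ from Theorem 1 for a large enough $A$:*

*(a) If $\theta<1$, then $m(t)=O(1)$ and $\mathcal L_{\rm new}(Q_t)=(1+o(1))\mathcal L_{\rm new}(0)$. Define $\bar u_\theta$ by $N\int_0^{\bar u_\theta}e^{-M}=\theta\eta\sigma_f^2T_*$. For fixed $\delta\in(0,1)$ and all $k\notin X$,*

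$$\alpha_k=O(1/N)\ \text{ if }p_k\bar u_\theta\le1-\delta,\qquad \alpha_k=1-O(N^{-1/2})\ \text{ if }p_k\bar u_\theta\ge1+\delta .$$

*(b) If $\theta>1$, then $m(t)\ge1.01\log N$. Hence $\mathcal L_{\rm new}(Q_t)=o(\sigma_f^2)$, and $\alpha_k=1-o(1)$ for every $k\notin X$, including classes with $p_k=0$.*

Appendix C contains the proof. To read the formula, use the clock $du=e^m\,d\tau/N$. In this clock the classes decouple, and $e^{-b_k}\approx1-p_ku$ until class $k$ is learned. Its score then levels off near $\frac32\log N$. One $\log N$ is needed to beat the distractors, and the remaining half comes from the inverse-square refinement stage identified by Anonymous (2026). Thus $m\approx M(u)$, and (5) converts the clock back to iterations.

**Corollary 1 (Uniform and Zipf frequencies).** *Let Assumption 1 hold and $N\to\infty$. For uniform frequencies and $K\ge6D$,*

$$\eta\sigma_f^2T_*\sim\frac{NKD}{K+D}.$$

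*For $p_k\propto k^{-a}$ with fixed $a$, $\frac{\log D}{\log K}\to\chi<1$ and $\frac{\log N}{\log K}\to\nu$,*

$$\eta\sigma_f^2T_*\sim\begin{cases}ND,&0\le a<1,\\[3pt] \dfrac{ND}{1-\chi+3\nu/2},&a=1,\\[9pt] \zeta(a)\,\Gamma(1+a)\,N\Big(\dfrac{2D}{3\log N}\Big)^a,&a>1.\end{cases}$$

*For $a>1$ and $\theta<1$, with probability $1-o(1)$, the number of classes with $\alpha_k\ge\frac12$ at time $\lfloor\theta T_*\rfloor$ is $(1+o(1))\frac{2D}{3\log N}z_\theta$, where $z_\theta$ is the $\theta$-quantile of the $\mathrm{Gamma}(a,1)$ law.*

Geometry enters only through the mean squared overlap $1/D$, and more overlap brings emergence earlier. For uniform frequencies and $N=K\gg D$, the plateau has length $KD$ instead of the orthogonal $K^2$.

When $3\nu/2>\chi$, which includes $N=K$, exponent one is strictly faster than every other fixed Zipf exponent. For $a>1$, we have $z_\theta\asymp\theta^{1/a}$ at small $\theta$ and $z_\theta\to\infty$ as $\theta\to1$. A single run therefore starts with a power law, in which classes are learned in order of frequency, and ends with an avalanche that solves the tail at once.

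## 5 The Critical Number of Classes

With few classes, the avalanche can run out of classes before $m$ reaches $\log N$. Let $T_{\rm fit}$ be the first time at which all but at most $D^{1/4}$ training classes have $\alpha_k\ge\frac12$. Let $T_{\rm new}$ be the first time at which $\mathcal L_{\rm new}\le\sigma_f^2/8$, which corresponds to attention one half on unseen classes.

**Theorem 3 (Class threshold and delay exponent).** *Let Assumption 1 hold, $N\to\infty$, $K/D\to r\in(0,\infty)$, and $p_k\propto k^{-a}$ with fixed $a>0$. With probability $1-o(1)$,*

$$T_{\rm fit}=\frac{N^{1+o(1)}}{\eta\sigma_f^2p_K},\qquad T_{\rm new}-T_{\rm fit}=\frac{N^{\vartheta(r)+o(1)}}{\eta\sigma_f^2p_K},\qquad \vartheta(r)=\begin{cases}2/r,&r\le2/3,\\3e^{1-3r/2},&r\ge2/3.\end{cases}$$

*Let $r_c=\frac23(1+\log3)$. Then $T_{\rm new}/T_{\rm fit}\to1$ if $r>r_c$, whereas $T_{\rm new}/T_{\rm fit}=N^{\vartheta(r)-1+o(1)}\to\infty$ if $r<r_c$.*

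Appendix D contains the proof. The threshold does not depend on the Zipf exponent, the prompt length or the task contrast. Linearly independent isotropic prototypes have $r\le1<r_c$. In this setting, generalization without delay therefore requires more classes than dimensions.

## 6 Related Work

The closest rigorous analyses are Anonymous (2026) and Huang et al. (2024), discussed in Section 1. Goel et al. (2026) prove global convergence of preconditioned softmax attention on linear regression. Vural et al. (2026) treat random embeddings and finite samples for factual recall over three gradient steps. Boix-Adserà et al. (2024) prove generalization to unseen symbols through a kernel analysis. To our knowledge, no earlier result follows this model through the transition on fixed random embeddings with general frequencies.

Reddy (2024) and Nguyen & Reddy (2025) explain abrupt emergence with reduced models. The latter postulate a query–key matrix proportional to the identity and obtain an emergence time linear in $N$. Their scalar is the precursor of our shared score. We derive that score from the full dynamics, together with the private scores responsible for the Zipf transition and the threshold $r_c$. Their diversity threshold comes from competition with a memorizing MLP, which our model does not contain. Zucchet et al. (2025) study how repetition shortens plateaus when attention scores are parameterized directly.

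Viewing weights as sums of outer products of embeddings follows Bietti et al. (2023). Power laws from sequential learning appear in Michaud et al. (2023) and Tsiolis et al. (2026), and Chen et al. (2026) report that superposition accelerates training in a toy model. The first step of our Lemma 2 is a restricted-isometry estimate in the spirit of Fengler & Jung (2019). Its last step is classical monotone bracketing.

## 7 Conclusion and Limitations

In this model, overlap between representations turns the learning of individual classes into a general retrieval rule. The frequency histogram and the mean squared overlap determine when this happens, including the leading constant.

We assume one layer, population gradients, exchangeable labels, uniformly sampled distractors, and frozen Gaussian prototypes with no dominant direction. The results cover polynomial time horizons. They do not describe the attention of up to $D^{1/4}$ training classes, although the statements about unseen classes have no such exception. Theorem 3 uses the strict ordering of the frequencies and makes no claim for $a=0$. The results are asymptotic, some errors decay only logarithmically, and we report no experiments.

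## A Overview of the Appendix

Appendix B proves Theorem 1 and contains all the probability. Appendices C and D are deterministic consequences of that theorem.

By rescaling $\eta$, we take $\sigma_f=1$ and $\eta\le1$. Throughout, $K$ is large, $\|\cdot\|$ is the Euclidean or operator norm, and $\Delta$ denotes a one-step increment. The notation $\tilde O(x)$ means at most $(\kappa\log K)^cx$ in norm, for an absolute constant $c$. Only finitely many such exponents occur, so we choose $c_0$ to make each such factor at most $D^{1/100}$.

By (1), every column of $H$ and $B$ sums to zero, $|h_{jk}|\le p_k$, and $0\le\Delta b_k\le p_k$.

## B Proofs for the Reduction

### B.1 Geometry of the Prototypes

We use two standard bounds, each valid with probability at least $1-2e^{-x}$. For a standard Gaussian vector $z$ and a square matrix $Y$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives

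$$|z^\top Yz-\operatorname{tr}Y|\le C(\|Y\|_F\sqrt x+\|Y\|x).\tag{6}$$

This also covers bilinear forms in two independent Gaussian vectors, which are quadratic forms of trace zero. For a standard Gaussian matrix $Z$ with $n$ columns, Chevet's inequality and Gaussian concentration (Vershynin, 2018) give

$$\|YZ\|\le C\big(\|Y\|_F+\|Y\|(\sqrt n+\sqrt x)\big).\tag{7}$$

**Lemma 1 (Geometry).** *Let $\bar v=K^{-1}\sum_kv_k$, and let $V_I$ consist of the columns indexed by $I$. With probability $1-o(1)$, for all $j$, $k$ and $I$:*

1. *$G_{jk}=\delta_{jk}+\tilde O(D^{-1/2})$ and $Dv_k^\top\Sigma_vv_k=1+\tilde O(D^{-1/2})$;*
2. *$\|V_I\|^2=\tilde O(1+|I|/D)$;*
3. *$\|\bar v\|=\tilde O(D^{-1/2})$ and $v_j^\top\bar v=\tilde O(1/D)$.*

*Proof.* For part 1, apply (6) with $x=10\log K$, using $\|\Sigma_v\|_F=D^{-1/2}$ and $\|D\Sigma_v^2\|_F\le\kappa D^{-1/2}$. For part 2, apply (7) with $Y=\Sigma_v^{1/2}$ and $x=2|I|\log K$, and take a union bound over nonempty $I$. For part 3, $\sqrt K\bar v$ has the law of $v_1$, and $(K-1)^{-1/2}\sum_{i\ne j}v_i$ is an independent copy of $v_j$. Apply (6) again and use $1/K=\tilde O(1/D)$. ∎

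Set $R=(2A+4)\log K$ and $\mathcal B=\{b\in[0,R]^K:\sum_kb_k\le RD\}$. For $b\in\mathcal B$, define

$$m(b)=\frac1D\sum_ib_i,\qquad P(b)=\sum_ib_iv_iv_i^\top,\qquad W_{jk}(b)=\sum_{i\notin\{j,k\}}b_iG_{ji}G_{ik}.$$

The vector $b/R$ is a convex combination of indicators of sets of size at most $\lceil D\rceil$. Lemma 1 therefore gives, uniformly on $\mathcal B$,

$$\|P(b)\|=\tilde O(1),\quad W_{jk}(b)=\tilde O(1),\quad v_j^\top P(b)v_k=b_k\delta_{jk}+W_{jk}(b)+\tilde O(D^{-1/2}).\tag{8}$$

### B.2 Every Monotone Path Has Few Exceptions

**Lemma 2 (Few exceptions).** *With probability $1-o(1)$, for every coordinatewise nondecreasing sequence in $\mathcal B$ there is a set $X$ of size $\tilde O(D^{1/5})$ such that every term $b$ satisfies*

$$|W_{jk}(b)-\delta_{jk}m(b)|\le\varepsilon\qquad\text{for all }(j,k)\notin X\times X .$$

*Proof.* **Step 1: disjoint pairs.** Consider $n\le\sqrt D$ disjoint sets $\{j_\ell,k_\ell\}$, where $j_\ell=k_\ell$ is allowed. We claim that, simultaneously for all such families and all $b\in\mathcal B$,

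$$\sum_{\ell\le n}\big|W_{j_\ell k_\ell}(b)-\delta_{j_\ell k_\ell}m(b)\big|=\tilde O(\sqrt n).\tag{9}$$

By convexity, it suffices to treat $b=\mathbf 1_I$ with $|I|\le\lceil D\rceil$. Fix $I$, the family, and signs $s_\ell$. Let $I'$ be $I$ with the indices of the family removed, and put $Y=\Sigma_v^{1/2}V_{I'}V_{I'}^\top\Sigma_v^{1/2}$. The bounds of Lemma 1 that involve only $V_{I'}$ imply

$$\|Y\|=\tilde O(1/D),\qquad \operatorname{tr}Y=|I|/D+\tilde O(D^{-1/2}),\qquad\|Y\|_F^2\le\|Y\|\operatorname{tr}Y=\tilde O(1/D).$$

Condition on such a $V_{I'}$. Then $\sum_\ell s_\ell W_{j_\ell k_\ell}(\mathbf 1_{I'})=\sum_\ell s_\ell z_{j_\ell}^\top Yz_{k_\ell}$ for independent standard Gaussians $z_j$. This quadratic form is block diagonal, with Frobenius norm $\tilde O(\sqrt{n/D})$ and operator norm $\tilde O(1/D)$. By (6) with $x=10D\log K$, it lies within $\tilde O(\sqrt n)$ of its mean $\sum_\ell s_\ell\delta_{j_\ell k_\ell}\operatorname{tr}Y$.

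There are at most $e^{x/2}$ choices of set, family and signs, so a union bound applies. Replacing $I'$ by $I$ and $\operatorname{tr}Y$ by $|I|/D$ costs $\tilde O(n^2/D+n/\sqrt D)=\tilde O(1)$. This proves (9).

**Step 2: one vector.** Fix $b\in\mathcal B$, and call $\{j,k\}$ bad if $|W_{jk}(b)-\delta_{jk}m(b)|>\varepsilon/2$. By (9), a disjoint family of at most $\sqrt D$ bad pairs has size $\tilde O(\varepsilon^{-2})$. This is less than $\lfloor\sqrt D\rfloor$, so the same bound holds for a maximal disjoint family.

For fixed $k$, let $I$ be a set of at most $D$ indices $j\ne k$ with $\{j,k\}$ bad. By (8),

$$|I|\varepsilon^2/16\le\|V_I^\top P(b)v_k\|^2=\tilde O(1).$$

Each index therefore lies in $\tilde O(\varepsilon^{-2})$ bad pairs. Every bad pair meets the maximal family, so only $\tilde O(\varepsilon^{-4})$ indices lie in bad pairs.

**Step 3: the sequence.** If $b\le b'$, Lemma 1 gives $|W_{jk}(b')-W_{jk}(b)|=\tilde O(m(b')-m(b))$. Split the range $[0,R]$ of $m$ into $\tilde O(1/\varepsilon)$ intervals, so short that each $W_{jk}-\delta_{jk}m$ varies by at most $\varepsilon/2$ along the terms in one interval. Apply Step 2 to one term from each occupied interval, and take the union of the resulting sets. Its size is $\tilde O(\varepsilon^{-5})=\tilde O(D^{1/5})$. ∎

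### B.3 Regular and Exceptional Columns

For a query $k$ and a context $I$, write $\alpha=\pi_k$ and $\bar\alpha=1-\alpha$. The bracket in (1) is

$$g_j=\pi_j+\alpha-\|\pi\|^2=\alpha\bar\alpha+\pi_j-\sum_{i\ne k}\pi_i^2 .$$

For $j\ne k$, we have $\pi_j\le\bar\alpha$ and $\pi_j=\pi_j\alpha+\pi_j\bar\alpha$. Hence

$$\pi_j\le c\,\alpha\quad\Longrightarrow\quad\pi_j\le(1+c)\,\alpha\bar\alpha.\tag{10}$$

**Lemma 3 (Regular column).** *Suppose $x=Se_k$ satisfies $x_k\ge-2\varepsilon$ and $|x_j|\le2\varepsilon$ for $j\neq k$. On the event of Lemma 1,*

$$|h_{kk}|=(1+O(\varepsilon))\,p_k\psi(x_k),\qquad -VHe_k=|h_{kk}|\Big[v_k-\bar v+\tilde O\Big(\frac{1+\|Qv_k\|}{D}\Big)\Big].$$

*Proof.* Assume $p_k>0$. In every context, each attention weight is within a factor $1+O(\varepsilon)$ of its value when all off-target scores vanish. Since $\|\pi-e_k\|^2=\bar\alpha^2+\sum_{i\ne k}\pi_i^2$, the first claim follows from (1).

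Let $j\in I\setminus\{k\}$. We have $\sum_{i\ne k}\pi_i^2\le e^{4\varepsilon}\pi_j$, and $\pi_j\le3\alpha\bar\alpha$ by (10). Thus $g_j\ge\alpha\bar\alpha/2$, and each of the three terms of $g_j$ is $O(g_j)$. The logarithms of $\alpha\bar\alpha$, $\pi_j$ and $\sum_{i\ne k}\pi_i^2$ are $4$-Lipschitz in $x$ for the maximum norm. It follows that $\log(\pi_jg_j)$, and hence $\log h_{jk}$, is $O(1)$-Lipschitz on the convex region in the hypothesis.

Exchanging $x_i$ and $x_j$ turns $h_{jk}$ into $h_{ik}$, because distractors are sampled uniformly. Therefore $h_{ik}/h_{jk}=1+O(|x_i|+|x_j|)$ for $i,j\ne k$. The weights $\omega_j=h_{jk}/|h_{kk}|$ sum to one over $j\neq k$, and averaging over $i$ gives

$$(K-1)\omega_j=1+O\Big(|x_j|+\frac1K\sum_{i\ne k}|x_i|\Big).$$

So $\omega$ is within Euclidean distance $O(\|x\|/K)$ of the uniform distribution on $[K]\setminus\{k\}$. Since $\|x\|\le\|V\|\|Qv_k\|$,

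$$\|V\omega-\bar v\|=O\big((\|V\|^2\|Qv_k\|+1)/K\big)=\tilde O\big((1+\|Qv_k\|)/D\big).$$

Finally, $-VHe_k=|h_{kk}|(v_k-V\omega)$. ∎

**Lemma 4 (Exceptional column).** *Let $k\in X$, $\Xi\ge1$ and $\tau_t\le K^A$. Suppose that at all times before $t$ the differences $\xi_j=S_{jk}-B_{jk}$ satisfy*

$$|\xi_j|\le\Xi\ \text{ for all } j,\qquad\xi_j\le\tfrac12\ \text{ for } j\notin X,\qquad\xi_k\ge-\tfrac12 .$$

*Then $\sum_j|B_{jk}(t)|=O(\Xi|X|+R)$.*

*Proof.* The column sums to zero, so it suffices to bound its negative mass $Z=\sum_j(B_{jk})_-$. At a given step, call $j\ne k$ high if $S_{jk}>S_{kk}+2$, and low otherwise.

A high coordinate has $B_{jk}>\frac32-\xi_j$. It moves by at most $1$, so after the step $B_{jk}\ge-\Xi\,\mathbf 1\{j\in X\}$. A low coordinate has $g_j\le(2+e^2)\alpha\bar\alpha$ by (10), and therefore

$$\sum_{j\text{ low}}(h_{jk})_+\le10\,p_k\mathbb E_I[\alpha\bar\alpha^2]\le10|h_{kk}|.$$

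Follow each coordinate from the last step at which it was high, or from time $0$ if there is none. This gives $Z\le\Xi|X|+10b_k$ at all times up to $t$. The bound suffices up to and including the first time at which $b_k\ge2\Xi+R+1$.

After that time, a negative part can grow only at a coordinate with $B_{jk}\le1$. For such a coordinate, $h_{jk}\le\mathbb E_I\pi_j\le e^{S_{jk}-S_{kk}}\le e^{-R}$. The total further growth of $Z$ is at most $K^{A+1}e^{-R}\le1$. ∎

### B.4 Proof of Theorem 1

Work on the events of Lemmas 1 and 2. Let $\tilde b_k=\min\{b_k,R\}$ and $\tilde m=m(\tilde b)$. Let $t_1$ be the last time with $\tau_t\le K^A$ and $\tilde m\le R$. The sequence $(\tilde b(t))_{t\le t_1}$ is nondecreasing and lies in $\mathcal B$. Let $X$ be its set from Lemma 2, and write $W=W(\tilde b)$ and $P=P(\tilde b)$. We prove by induction on $t\le t_1$ that, for all $j$,

$$\begin{aligned}k\notin X:&\quad|S_{jk}-b_k\delta_{jk}-W_{jk}|\le\varepsilon,\qquad\|Qv_k\|\le D^{1/10},\\ k\in X:&\quad|S_{jk}-B_{jk}-W_{jk}|\le\varepsilon .\end{aligned}\tag{11}$$

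This holds at time $0$. Assume it at all times before $t$.

**Regular columns.** For $k\notin X$, Lemma 3 applies at these times. As $\log\psi$ is Lipschitz, it gives (3) with $\tilde m$ in place of $m$. Since $\psi(s)\le K^2e^{-2s}$, all steps taken while $b_k+\tilde m\ge R/2$ together add at most $2p_kK^{A+2}e^{-R}\le p_k$ to $b_k$. Hence

$$b_k(t)\le R/2+2\quad(k\notin X),\qquad\tilde m(t)\le R/2+(2+R|X|)/D\le R/2+1.\tag{12}$$

In particular, $\tilde b_k=b_k$ outside $X$. Summing Lemma 3 over time gives $VBe_k=b_k(v_k-\bar v)+\rho_k$ with $\|\rho_k\|=\tilde O(b_kD^{-9/10})$.

**Exceptional columns.** For $k\in X$, Lemma 4 applies with $\Xi=\tilde O(1)$, by (8), (11), Lemma 2 and $W_{kk}\ge0$. Thus $\|Be_k\|_1=\tilde O(D^{1/5})$. The vector $q_k=VBe_k-\tilde b_kv_k$ therefore satisfies

$$\|q_k\|=\tilde O(D^{1/5}),\qquad G_{kk}\,v_j^\top q_k=B_{jk}-\tilde b_k\delta_{jk}+\tilde O(D^{-3/10}).\tag{13}$$

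**Closing the induction.** At time $t$,

$$Q=P+\sum_{i\notin X}(\rho_i-b_i\bar v)v_i^\top+\sum_{i\in X}q_iv_i^\top.\tag{14}$$

We have $\sum_i\tilde b_i|G_{ik}|=\tilde O(D^{1/2})$ and $\sum_{i\in X\setminus\{k\}}\|q_i\||G_{ik}|=\tilde O(D^{-1/10})$. Consequently,

$$Qv_k=Pv_k+\mathbf 1\{k\in X\}G_{kk}q_k-c_k\bar v+\tilde O(D^{-1/10}),\qquad c_k=\tilde O(D^{1/2}).$$

For $k\notin X$, this gives $\|Qv_k\|=\tilde O(1)$. Now take the inner product with $v_j$ and use (8), (13) and $v_j^\top\bar v=\tilde O(1/D)$. Both score errors in (11) are $\tilde O(D^{-1/10})\le\varepsilon$, which completes the induction.

By (12), $\tilde m(t_1+1)\le R$, so $t_1$ is the end of the horizon. Moreover, $\sum_{k\in X}b_k=\tilde O(D^{2/5})\le\varepsilon D$, so $m=\tilde m+O(\varepsilon)$. This proves (2) and (3).

**Unseen classes.** The positive semidefinite matrix $\Sigma_v^{1/2}P\Sigma_v^{1/2}$ has trace $\tilde m+\tilde O(D^{-1/2})$ and operator norm $\tilde O(1/D)$. By (14), $Q-P$ has nuclear norm $\tilde O(D^{1/2})$. Hence $Y=\Sigma_v^{1/2}Q\Sigma_v^{1/2}$ has trace $m+O(\varepsilon)$ and $\|Y\|_F=\tilde O(D^{-1/2})$.

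By (6), with probability at least $1-1/K$, a fresh prompt has target score $m+O(\varepsilon)$ and all other scores $O(\varepsilon)$. Since $\|\pi-e_k\|^2\le2$ on every prompt, (4) follows. ∎

## C Proofs for the Emergence Time

### C.1 Comparison Inequalities

From now on $N\to\infty$, and all times lie within the horizon of Theorem 1. Define

$$y_k=\frac{e^{b_k+m}}N,\qquad u_t=\sum_{s<t}\frac{\eta e^{m(s)}}N,\qquad\text{so that}\quad\tau_t=N\sum_{s<t}e^{-m(s)}\Delta u_s .\tag{15}$$

For $k\notin X$, (2) gives $\alpha_k/(1-\alpha_k)=(1+o(1))y_k$. By (3), $\Delta b_k$ is within a factor $1\pm\gamma$ of $\eta p_ky_k/(1+y_k)^3$, where $\gamma=O(\varepsilon+1/N)\to0$.

**Lemma 5 (Comparison).** *For $k\notin X$, $s\le t$ and $\gamma\le\delta\le1/10$:*

*(a) $e^{-b_k(t)}\ge1-(1+\gamma)p_ku_t$.*

*(b) If $y_k(t)\le\delta$, then $e^{-b_k(t)}\le1-(1-5\delta)p_ku_t$.*

*(c) If $y_k(s)\ge\delta$, then $y_k(t)^2\ge\delta^3p_k(\tau_t-\tau_s)/8$.*

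*(d) $b_k(t)\le\max\{b_k(s),\ L-m(s)+\frac12\log(p_k(\tau_t-\tau_s))\}+O(1)$.*

*Proof.* (a) One step lowers $e^{-b_k}$ by at most $e^{-b_k}\Delta b_k\le(1+\gamma)p_k\Delta u$.

(b) Since $y_k$ is nondecreasing, all earlier steps have $y_k\le\delta$ and $\Delta b_k\le2\delta$. Each lowers $e^{-b_k}$ by at least $(1-\delta)(1-\gamma)(1+\delta)^{-3}p_k\Delta u$.

(c) After time $s$, $\Delta(y_k^2)\ge2y_k^2\Delta b_k\ge\eta p_k\delta^3/8$.

(d) After time $s$, the quantity $\hat y=e^{b_k+m(s)}/N$ is at most $y_k$. Hence $\Delta(\hat y^2)=O(y_k^2\Delta b_k)=O(\eta p_k)$. Sum over the steps and take logarithms. ∎

### C.2 Growth of M

Constants may now depend on $\Lambda$. Let $n(u)=\#\{k:p_ku\ge1\}$ and

$$\Phi(u)=\frac1D\Big[\sum_k\min\{p_ku,1\}+(L-1)n(u)\Big].$$

Termwise comparison gives $\Phi(u)\le M(u)\le\frac32\Phi(2u)$.

**Lemma 6 (Growth).** *Under Assumption 2, $\Phi(\lambda u)\ge\min\{\frac12\lambda^{1/(1+\Lambda)}\Phi(u),\,3L\}$ for all $\lambda\ge1$.*

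*Proof.* Let $\lambda_0=2^{1+\Lambda}$. By iteration, it suffices to show $\Phi(\lambda_0u)\ge\min\{2\Phi(u),3L\}$. This is clear if $n(\lambda_0u)>3D$. Otherwise, doubling gives $n(\lambda_0u)\ge n(\Lambda u)\ge2n(u)$.

For $F(v)=\sum_k\min\{p_kv,1\}$ and almost every $v\le\lambda_0u$, doubling also gives $vF'(v)=\sum_{k>n(v)}p_kv\ge n(v)/\Lambda$. Thus $F=n+vF'\le(1+\Lambda)vF'$, and $F(\lambda_0u)\ge2F(u)$. ∎

Put $w_h=\inf\{u:M(u)\ge h\}$, $w=w_1$, $U(u)=\int_0^ue^{-M}$ and $U_*=U(w_L)$. Write $o_h(1)$ for a bound that tends to zero as $h\to\infty$, uniformly in $K$. Since $\Phi(2w)\ge\frac23$, Lemma 6 gives

$$w_h=O(h^{1+\Lambda}w)\qquad(1\le h\le3L).\tag{16}$$

Summing over the unit level sets of $M$, and using $U_*\ge w/e$, we obtain

$$U_*\asymp w,\qquad U_*-U(w_h)\le o_h(1)\,w,\qquad \eta T_*=NU_*-w_L\sim NU_* .\tag{17}$$

Since $\Phi(w)\le1$, Lemma 6 also gives $\Phi(v)\le2(v/w)^{1/(1+\Lambda)}$ for $v\le w$. Therefore

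$$\frac1D\sum_k\log_+(p_kw)=\frac1D\int_0^w\frac{n(v)}v\,dv\le\frac1L\int_0^w\frac{\Phi(v)}v\,dv=O(1/L).\tag{18}$$

Finally, $\beta(x)\le3Lx$ gives $w\ge D/(3L)\to\infty$, and doubling gives $w_L\le1/p_{\lceil D\rceil}\le K^{O(1)}$. A large fixed $A$ therefore covers all times used below.

### C.3 Proof of Theorem 2

The classes in $X$ contribute $o(1)$ to both $m$ and $M$, so we consider only $k\notin X$.

**Step 1: upper bound on $m$.** For $\tau_t\le2NU_*$, we claim

$$m(t)\le(1+o(1))\,M((1+\gamma)u_t)+o(1).\tag{19}$$

If $\beta((1+\gamma)p_ku_t)<\frac32L$, Lemma 5(a) bounds $b_k(t)$ by this value. For the remaining classes, Lemma 5(d) with $s=0$ gives $b_k(t)\le\frac32L+\frac12\log_+(p_kw)+O(1)$. Summing and using (18) proves (19).

**Step 2: lower bound on $m$.** Fix an integer $h\ge2$ and $\delta\in(0,\frac1{10}]$. If $\tau_t\le2NU_*$ and $m(t)\le h$, we claim

$$m(t)\ge M\big((1-5\delta)(u_{t+1}-2\delta w)_+\big)-o(1).\tag{20}$$

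We may assume $u_{t+1}>2\delta w$. All increments of $u$ so far are at most $e^h/N$, so there is $s\le t$ with $u_{t+1}-2\delta w\le u_s\le u_t-\delta w$. By (15), $u_s=O(w)$ and $\tau_t-\tau_s\ge e^{-h}\delta Nw$.

If $y_k(s)\le\delta$, Lemma 5(b) gives $b_k(t)\ge\beta((1-5\delta)p_ku_s)$. Otherwise $b_k(s)\ge L-O(1)$, so $p_ku_s\ge\frac12$ by Lemma 5(a). Then $p_k(\tau_t-\tau_s)$ is at least a constant times $N$, and Lemma 5(c) gives $b_k(t)\ge\frac32L-O(1)$. In both cases,

$$b_k(t)\ge(1-o(1))\,\beta((1-5\delta)p_ku_s).$$

Summing and using $m(t)\le h$ proves (20).

**Step 3: the clock.** Suppose $\tau_t\le2NU_*$ and $m(t-1)\le h$, so that $u_t=O(w)$. For $s<t$ and $v\in[u_s,u_{s+1}]$, (19) and (20) give

$$e^{-M((1+\gamma)v)}-o(1)\le e^{-m(s)}\le e^{-M((1-5\delta)(v-2\delta w)_+)}+o(1).$$

Integrating over $[0,u_t]$ and using (15) yields

$$U(u_t)-o(w)\le\frac{\tau_t}N\le2\delta w+\frac{U(u_t)}{1-5\delta}+o(w).$$

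As $\delta$ is arbitrary,

$$\tau_t/N=U(u_t)+o(w).\tag{21}$$

Let $t_h$ be the first time with $m>h$. We have $U(u_t)\le U_*+u_t/N$, so (21) forces $\tau_{t_h}\le(1+o(1))NU_*$. Conversely, (19) gives $(1+\gamma)u_{t_h}\ge w_{h-1}$. By (17) and (21),

$$(1-o_h(1)-o(1))\,T_*\le t_h\le(1+o(1))\,T_*.\tag{22}$$

**Step 4: part (a).** Let $\theta<1$ and $t=\lfloor\theta T_*\rfloor$. For a large fixed $h$, (22) gives $m(t)\le h$, and (4) gives the claim about $\mathcal L_{\rm new}$.

Both $U(u_t)$ and $U(\bar u_\theta)$ equal $\theta U_*+o(w)$. By (17), for $h$ large, both points lie in $[0,w_h]$, where $U'\ge e^{-h}$. Hence $u_t\sim\bar u_\theta\asymp w$.

If $p_k\bar u_\theta\le1-\delta$, Lemma 5(a) gives $b_k(t)=O(1)$, so $y_k(t)=O(1/N)$. If $p_k\bar u_\theta\ge1+\delta$, choose $s<t$ with $u_s\sim(1-\delta/4)\bar u_\theta$. Then $(1-\delta/4)p_ku_s>1$, so Lemma 5(b) forces $y_k(s)>\delta/20$. Since $\tau_t-\tau_s\ge e^{-h}N(u_t-u_s)$, Lemma 5(c) gives $1/y_k(t)=O(N^{-1/2})$.

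**Step 5: from $h$ to $L/2$.** While $m\le L/2$, Lemma 5(b) with $\delta=\frac1{10}$ shows that each class has $b_k\ge\beta(p_ku_t/2)$ or $b_k\ge L/2-\log10$. Hence $m(t)\ge\frac15M(u_t/2)-1$.

For an integer $j\ge h$, the steps with $j<m\le\min\{j+1,L/2\}$ are consecutive, and each starts at some $u_t\le2w_{5j+11}$. Their total duration in $\tau$ is at most $2Ne^{-j}w_{5j+11}+1$. By (16), the sum over $j\ge h$ is at most $o_h(1)Nw+L$.

**Step 6: from $L/2$ to $1.01L$.** Suppose $m$ stays in $[L/2,1.01L]$ for a duration $N^{0.99}w$ in $\tau$. While $b_k\le0.45L$, we have $N^{-1/2}\le y_k\le N^{0.46}$, so $\Delta b_k\ge\eta p_kN^{-0.92}/9$. At the end of this period,

$$b_k\ge\min\{0.45L,\ p_kN^{0.07}w/9\}\ge0.45L\min\{1,\ p_kN^{0.06}w\}.$$

Thus $m\ge0.45\,\Phi(N^{0.06}w)-o(1)\ge1.35L-o(1)$ by Lemma 6, a contradiction.

By (22) and Steps 5 and 6, $m$ exceeds $1.01L$ by iteration $(1+o_h(1)+o(1))T_*$. Taking $h$ large, and using the monotonicity of $m$ with (2) and (4), proves part (b). ∎

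### C.4 Proof of Corollary 1

For uniform frequencies, $e^{-M(u)}=(1-u/K)^{K/D}$ on $[0,w_L]$, so $U_*\sim KD/(K+D)$.

For Zipf frequencies, we find a scale $s$ such that $M(xs)\to M_\infty(x)$ for every $x>0$, where $M_\infty$ is a positive multiple of a positive power of $x$. Then $w\asymp s$, and (17) gives $U_*\sim s\int_0^\infty e^{-M_\infty}$.

For $a<1$, take $s=D$. For fixed $\delta>0$, the classes with $p_kxD\ge\delta$ number $O(K(D/K)^{1/a})=o(D/L)$, or none if $a=0$. Their total frequency is $o(1)$. The others have $\beta(p_kxD)=(1+O(\delta))p_kxD$. Hence $M_\infty(x)=x$.

For $a\ge1$, put $n=(p_1u)^{1/a}$, so that $p_ku=(n/k)^a$. Comparing the sum over $k>n$ with an integral gives, for $1\le n\le K$,

$$DM(u)=\tfrac32Ln+\mathbf 1\{a=1\}\,n\log(K/n)+O(n+L).$$

If $a=1$, then $p_1\sim1/\log K$, and $s=D$ gives $M_\infty(x)=(1-\chi+3\nu/2)x$. If $a>1$, then $p_1\to1/\zeta(a)$, and $s=\zeta(a)(2D/(3L))^a$ gives $M_\infty(x)=x^{1/a}$. In this case $\int_0^\infty e^{-M_\infty}=\Gamma(1+a)$.

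For $a>1$, the substitution $z=x^{1/a}$ shows that $(\bar u_\theta/s)^{1/a}\to z_\theta$. The count of learned classes follows from Theorem 2(a), since $|X|=o(D/L)$. ∎

## D Proof of the Class Threshold

We prove Theorem 3. Write $z_k=rk/K$ and $\hat b_k=b_k/L$, so that $p_k=p_K(r/z_k)^a$. All times below have $\tau_t\le N^{O(1)}/p_K$, and so lie within the horizon for a large fixed $A$.

At these times, Lemma 5(d) with $s=0$ gives $\hat b_k=O(1+\log(r/z_k))$ for $k\notin X$. This bound is integrable in $z_k$. Hence $m/L$ is bounded, and its limit can be computed by Riemann sums from estimates that hold uniformly for $k\notin X$ with $z_k$ bounded away from zero. We pass to subsequences freely, since the limits will be identified uniquely.

### D.1 The Avalanche

For $0<x\le2r$, let $t_x$ be the first time with $p_Ku_t\ge(x/r)^a$. Equivalently, it is the first time with $p_ku_t\ge(x/z_k)^a$. By (15), $\tau_{t_x}=O(N/p_K)$. By Helly's selection theorem, we may assume that $m(t_x)/L\to\mu(x)$ for every $x$, with $\mu$ nondecreasing. For fixed $x<x'$, (15) gives

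$$\tau_{t_{x'}}-\tau_{t_x}\le N^{1-\mu(x)+o(1)}/p_K+1.\tag{23}$$

If $\mu(x')<1$, the increments of $u$ up to $t_{x'}$ are at most $1=o(1/p_K)$, and (15) also gives

$$\tau_{t_{x'}}-\tau_{t_x}\ge N^{1-\mu(x')-o(1)}/p_K.\tag{24}$$

Fix $0<x_1<x_2<x_3\le x$, and let $z_k$ range over a compact subset of $(x_1,x_2)$. Lemma 5(a) at time $t_{x_1}-1$ gives $b_k(t_{x_1})=O(1)$. Lemma 5(b) shows that $y_k(t_{x_2})$ is bounded below by a positive constant. Apply Lemma 5(d) from $t_{x_1}$ to $t_x$ with (23), and Lemma 5(c) from $t_{x_2}$ to $t_{x_3}$ with (24). This gives

$$\tfrac32(1-\mu(x_3))_+-o(1)\le\hat b_k(t_x)\le\tfrac32(1-\mu(x_1))_++o(1),\tag{25}$$

where the lower bound is trivial if $\mu(x_3)\ge1$. If instead $z_k$ exceeds $x$ by a fixed margin, Lemma 5(a) gives $b_k(t_x)=O(1)$.

The monotone function $\mu$ is Riemann integrable. Summing over $k$ and refining the partition therefore gives

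$$\mu(x)=\int_0^{\min\{x,r\}}\tfrac32(1-\mu(z))_+\,dz,\qquad\text{hence}\qquad\mu(x)=1-e^{-\frac32\min\{x,r\}}.$$

Put $s=t_{2r}$, $\theta_0=e^{-3r/2}$ and $g(z)=\frac32e^{-3z/2}$. By (25) and the continuity of $\mu$,

$$\hat b_k(s)=g(z_k)+o(1),\qquad m(s)/L\to1-\theta_0.\tag{26}$$

### D.2 The Fitting Time

At time $t_{3r/2}$, Lemma 5(b) bounds $y_k$ below by a positive constant for every $k\notin X$. Lemma 5(c) and (24) then give $\min_{k\notin X}y_k(s)\to\infty$. Hence $T_{\rm fit}\le s$.

For fixed $x<r$, a positive fraction of the classes have $b_k(t_x)=O(1)$. Since $\mu(x)<1$, these classes have $y_k=o(1)$ at all times up to $t_x$, so $T_{\rm fit}>t_x$. Letting $x\uparrow r$ in (23) and $x'\downarrow0$ in (24), we obtain

$$0\le\tau_s-\tau_{T_{\rm fit}}\le N^{\theta_0+o(1)}/p_K,\qquad\tau_{T_{\rm fit}}=N^{1+o(1)}/p_K.\tag{27}$$

### D.3 The Delay

Set $s_{\theta_0}=s$. For $\theta_0<\theta\le\vartheta(r)+1$, let $s_\theta$ be the first time with $\tau_t\ge\tau_s+N^\theta/p_K$. Along a further subsequence, $m(s_\theta)/L\to\bar\mu(\theta)$ for every $\theta$. Define

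$$\ell(\theta)=1+\frac\theta2-\bar\mu(\theta),\qquad\Psi(c)=\int_0^r\max\{g(z),c\}\,dz,$$

and let $\ell_*(\theta)$ be the unique solution of $\ell_*+\Psi(\ell_*)=1+\theta/2$. This solution is strictly increasing in $\theta$, and (26) gives $\ell(\theta_0)=\ell_*(\theta_0)=g(r)$.

By Lemma 5(c), (26) and monotonicity, $\hat b_k(s_\theta)\ge\max\{g(z_k),\ell(\theta)\}-o(1)$. Summing gives $\bar\mu(\theta)\ge\Psi(\ell(\theta))$, which is equivalent to $\ell(\theta)\le\ell_*(\theta)$.

For the reverse bound, take a grid $\theta_0<\theta_1<\dots<\theta_n=\theta$ of mesh $\delta$. Lemma 5(d) gives

$$\hat b_k(s_{\theta_{i+1}})\le\max\{\hat b_k(s_{\theta_i}),\ \ell(\theta_i)+\delta\}+o(1).$$

Since $\ell(\theta_i)\le\ell_*(\theta)$, it follows that $\hat b_k(s_\theta)\le\max\{g(z_k),\ell_*(\theta)\}+\delta+o(1)$. Summing and letting $\delta\downarrow0$ gives

$$\bar\mu(\theta)\le\Psi(\ell_*(\theta))=1+\frac\theta2-\ell_*(\theta)\le\bar\mu(\theta).$$

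Thus $\bar\mu=\Psi\circ\ell_*$. This function is strictly increasing, and it equals $1$ exactly when $\Psi(\theta/2)=1$.

It remains to solve this equation. For $c\ge\frac32$, we have $\Psi(c)=rc$, which gives $\theta=2/r$ when $r\le\frac23$. For $c=g(z)$ with $0\le z\le r$,

$$\Psi(c)=1+c\,\big(r-z-\tfrac23\big).$$

When $r\ge\frac23$, this gives $z=r-\frac23$ and $\theta=2g(z)=3e^{1-3r/2}$. In both cases the solution is $\vartheta(r)$, and it exceeds $\theta_0$.

By (4), $\mathcal L_{\rm new}=\frac12+o(1)$ while $m\le(1-\delta)L$, and $\mathcal L_{\rm new}=o(1)$ once $m\ge(1+\delta)L$, for any fixed $\delta>0$. Hence $\tau_{T_{\rm new}}-\tau_s=N^{\vartheta(r)+o(1)}/p_K$. Together with (27), this proves the two time estimates. Finally, $\vartheta$ is strictly decreasing and equals $1$ at $r=\frac23(1+\log3)$. ∎
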